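\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal synthesis with nonlocal inputs: a short proof]
{A short proof of the optimal synthesis for evolution equations with
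distributed nonlocal inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49N10, 35R09; 93C23, 49N35}

\begin{abstract}
We give a short, self-contained proof of the theorem of Acquistapace and Bucci
on the finite horizon linear quadratic problem for $w'=Aw+Bu+k*Bu$ in a Hilbert
space, with minor corrections to its statement. Here $A$ generates a
$C_0$-semigroup, the control and observation operators are bounded, and $k$ is
real and integrable. The three optimal cost operators are the blocks of one
product, whose middle factor is the inverse of the identity plus the output
Gramian. The feedback law is read off from this product, and the three Riccati
equations follow by differentiating it once. Uniqueness is proved among the
non-negative weak solutions that are measurable and weakly continuous in time.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

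This note concerns the linear quadratic (LQ) problem, over a bounded time
interval, for an evolution equation driven by both the present and the past
values of a distributed control. Acquistapace and Bucci
\cite[Theorem~1.5]{ab-inputs} showed that the optimal control is a feedback of
the current state and of the control history, with gains determined by three
coupled equations of Riccati type. Our purpose is to prove that theorem by a much
shorter route.

A causal feedback for Volterra equations, based on a Fredholm equation, was
obtained by Pritchard and You \cite{pritchard-you}. Coupled Riccati equations for
systems with memory of the state are due to Pandolfi \cite{pandolfi} in
$\mathbb R^d$, and to Acquistapace and Bucci \cite{ab-state} in Hilbert spaces.
Memory of the input is the subject of \cite{ab-inputs}, whose method is extended
in \cite{ab-parabolic} to analytic semigroups and unbounded control operators; we
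do not treat that extension. Input delays can also be absorbed into a memoryless
system on a larger space \cite{vinter-kwong,ichikawa}. Along that route one
relies on the Riccati theory of the enlarged system, and one still has to extract
the three equations and prove uniqueness for them.

The proof in \cite{ab-inputs} inverts an operator on the control space
$L^2(s,T;U)$, which moves with the initial time $s$. It represents the optimal
pair through four kernels, rewrites the cost operators so as to recognize them in
the feedback, differentiates the four kernels with respect to $s$, and verifies
the three equations one at a time. The transition property takes a further
computation. We work instead in the fixed output space $L^2(0,T;H)$, and none of
these steps is needed. Let $G(t)$ map a control impulse at time $t$ to the output
it produces. Then:
\begin{itemize}
\item the problem is one of least squares, solved by
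$R(t)=\big(I+\int_t^TG(r)G(r)^*dr\big)^{-1}$;
\item the cost operators are the blocks of a product $E^*RE$, where $E$ is the
uncontrolled output, and the gains are the blocks of $G^*RE$;
\item the three Riccati equations are the product rule for $E^*RE$, combined with
$R'=RGG^*R$;
\item a non-negative solution of these equations obeys an a priori bound, and
Gronwall's lemma then gives uniqueness.
\end{itemize}
No result from control theory is quoted in the proofs.

That the inverse of the identity plus a Gramian solves a Riccati equation is an
old idea, related to the Bellman--Krein formula for Fredholm resolvents; see
Schumitzky \cite{schumitzky}. The form closest to ours is that of Abi~Jaber
\cite[Section~2.4]{abi-jaber}, for covariance operators of Gaussian processes in
$\mathbb R^N$; see \cite{amp} for a use in stochastic control. Passing to a mild
equation and drawing a bound from positivity are standard devices in the
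memoryless theory \cite[Part~IV]{bddm}. Our contribution is to fit these ideas to
the present problem. In particular, we extend the uncontrolled output backwards
by a constant, which makes it differentiable in the initial time, and we use
positivity to control the traces that occur in the gains.

\subsection{The problem setup}
Let $T>0$. The control system is
\begin{equation} \label{e:system}
w'=Aw+Bu+\int_0^t k(t-p)Bu(p)\,dp, \qquad 0<t\le T.
\end{equation}

\begin{assumptions} \label{a:basic}
$H$ and $U$ are separable complex Hilbert spaces, $A$ generates a
$C_0$-semigroup $e^{tA}$ on $H$, $B\in\cL(U,H)$, $C\in\cL(H)$ and
$k\in L^1(0,T;\mathbb R)$.
\end{assumptions}

These are the hypotheses of \cite{ab-inputs}, except that $k\in L^2$ is required
there. The state space at time $s\in[0,T]$ is $Y_s=H\times L^2(0,s;U)$, with
$Y_0=H$. Given $X_0=(w_0,\eta)\in Y_s$ and $u\in L^2(s,T;U)$, let $\theta$ equal
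$\eta$ on $[0,s)$ and $u$ on $[s,T]$. The mild solution $w\in C([s,T];H)$ is
\begin{equation} \label{e:mild}
\begin{split}
w(t)&=e^{(t-s)A}w_0+\int_s^t e^{(t-\sigma)A}f(\sigma)\,d\sigma,\\
f(\sigma)&=B\theta(\sigma)+\int_0^\sigma k(\sigma-p)B\theta(p)\,dp .
\end{split}
\end{equation}

\begin{problem} \label{p:lq}
Given $s\in[0,T)$ and $X_0\in Y_s$, minimize over $u\in L^2(s,T;U)$ the cost
\[
J_s(u,X_0)=\int_s^T\big(\|Cw(t)\|_H^2+\|u(t)\|_U^2\big)\,dt .
\]
\end{problem}

\subsection{Main results}
The unknowns of the Riccati system are operators $P_0(t)\in\cL(H)$,
$P_1(t,p)\in\cL(U,H)$ and $P_2(t,p,q)\in\cL(U)$, defined for $0\le p,q\le t\le T$.
In terms of the \emph{gains}
\begin{equation} \label{e:gains}
K_0(t)=B^*P_0(t)+P_1(t,t)^*,\qquad K_1(t,p)=B^*P_1(t,p)+P_2(t,p,t),
\end{equation}
the system reads, for $x,y\in\cD(A)$ and $u,v\in U$,
\begin{equation} \label{e:DRE}
\left\{
\begin{aligned}
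&\partial_t(P_0(t)x,y)+(P_0(t)x,Ay)+(Ax,P_0(t)y)+(Cx,Cy)\\
&\hspace{55mm}=(K_0(t)x,K_0(t)y),\\[1mm]
&\partial_t(P_1(t,p)u,y)+(P_1(t,p)u,Ay)+(k(t-p)Bu,P_0(t)y)\\
&\hspace{55mm}=(K_1(t,p)u,K_0(t)y),\\[1mm]
&\partial_t(P_2(t,p,q)u,v)+(P_1(t,p)u,k(t-q)Bv)\\
&\hspace{10mm}+(k(t-p)Bu,P_1(t,q)v)=(K_1(t,p)u,K_1(t,q)v),
\end{aligned}
\right.
\end{equation}
with the final conditions
\begin{equation} \label{e:final}
P_0(T)=0,\qquad P_1(T,p)=0,\qquad P_2(T,p,q)=0 .
\end{equation}

\begin{definition} \label{d:solution}
A \emph{solution} is a triplet $(P_0,P_1,P_2)$ which is weakly Borel measurable,
is weakly continuous in $t$ for fixed $p,q$, fulfils \eqref{e:final}, and has the
following property: for all $p,q,x,y,u,v$, the scalar products differentiated in
\eqref{e:DRE} are absolutely continuous in $t$ and the equations hold for a.e.\
$t$. It is \emph{non-negative} if, for every $t$, the operators $P_0(t)$ on $H$
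and $\eta\mapsto\int_0^tP_2(t,p,\cdot)\eta(p)\,dp$ on $L^2(0,t;U)$ are bounded,
self-adjoint and non-negative.
\end{definition}

\begin{theorem} \label{t:main}
Under Assumptions~\ref{a:basic}, the following hold for every $s\in[0,T)$.
\begin{enumerate}
\item[\bf S1.] For each $X_0=(w_0,\eta)\in Y_s$, Problem~\ref{p:lq} has exactly
one optimal pair, and $\hat u(\cdot,s,X_0)\in C([s,T];U)$,
$\hat w(\cdot,s,X_0)\in C([s,T];H)$.

\smallskip
\item[\bf S2.] Let $\hat\theta$ equal $\eta$ on $[0,s)$ and $\hat u(\cdot,s,X_0)$
on $[s,T]$. Then
$\Phi(t,s)X_0:=\big(\hat w(t,s,X_0),\hat\theta|_{[0,t]}\big)$ defines
$\Phi(t,s)\in\cL(Y_s,Y_t)$, and
\[
\Phi(t,t)=I,\qquad \Phi(t,s)=\Phi(t,\tau)\Phi(\tau,s)
\qquad (s\le\tau\le t\le T),
\]
where $\Phi(T,T):=I$.

\smallskip
\item[\bf S3.] With the bounded operators $P_0,P_1,P_2$ defined in \eqref{e:P}
below,
\[
\begin{split}
J_s(\hat u,X_0)&=(P_0(s)w_0,w_0)+2\re\int_0^s(P_1(s,p)\eta(p),w_0)\,dp\\
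&\quad+\int_0^s\!\!\int_0^s(P_2(s,p,q)\eta(p),\eta(q))\,dp\,dq
=(P(s)X_0,X_0)_{Y_s}.
\end{split}
\]
The operator $P(s)\in\cL(Y_s)$ is self-adjoint and non-negative. So are $P_0(s)$
and the operator on $L^2(0,s;U)$ with kernel $P_2(s,\cdot,\cdot)$. Moreover
$P_2(s,p,q)^*=P_2(s,q,p)$.

\smallskip
\item[\bf S4.] For every $t\in[s,T]$, with the gains \eqref{e:gains},
\[
\hat u(t,s,X_0)=-K_0(t)\hat w(t,s,X_0)-\int_0^tK_1(t,p)\hat\theta(p)\,dp .
\]

\item[\bf S5.] The triplet $(P_0,P_1,P_2)$ is a solution of
\eqref{e:DRE}--\eqref{e:final}. The first equation holds at every $t$. The other
two hold whenever the arguments of $k$ in them are Lebesgue points of $k$, hence
at every $t$ if $k$ is continuous.

\smallskip
\item[\bf S6.] {\bf (Uniqueness)} It is the only non-negative solution in the
sense of Definition~\ref{d:solution}.
\end{enumerate}
\end{theorem}

\begin{remarks} \label{r:statement}
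Evident misprints aside, the wording departs from
\cite[Theorem~1.5]{ab-inputs} in the following respects. (All references to
\cite{ab-inputs} are to its arXiv version.)

(i) The symmetry in S3 is printed there without the adjoint. In that form it can
fail; see the Appendix.

(ii) The history in S4 is printed there as $\hat u(\cdot,0,w_0)$, which is
$\hat\theta$ when $s=0$. For $s>0$ it has to contain $\eta$, as it does in
\cite[Theorem~1.5]{ab-parabolic}.

(iii) The equations in S5 are stated there for every $t$. Since $k$ is defined
only almost everywhere, the two that contain $k$ need the qualification above.

(iv) The regularity asked of a solution is left implicit there.
Definition~\ref{d:solution} requires neither continuity nor boundedness with
respect to $p,q$; see also Remark~\ref{r:classical}.
\end{remarks}

\subsection{An overview}
Statements S1--S4 are proved in Section~\ref{s:feedback}, S5 in
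Section~\ref{s:existence} and S6 in Section~\ref{s:uniqueness}. The Appendix,
which is not part of the proof, shows that the adjoint in S3 and the sign
condition in S6 are needed.

\section{The optimal control and its feedback representation}
\label{s:feedback}

\subsection{The output and its Gramian}
Let $\cH=L^2(0,T;H)$, and let $\cH_t$ be the subspace of functions that vanish on
$(0,t)$. For $0\le p\le t\le T$ define $E_0(t)\colon H\to\cH$ and
$E_1(t,p),\,G(t)\colon U\to\cH$ by
\begin{equation} \label{e:EG}
\begin{gathered}
{[E_0(t)x]}(r)=\one_{(t,T)}(r)\,Ce^{(r-t)A}x,\\
E_1(t,p)u=\int_t^Tk(\sigma-p)E_0(\sigma)Bu\,d\sigma,\qquad
G(t)=E_0(t)B+E_1(t,t).
\end{gathered}
\end{equation}
These operators are uniformly bounded and take values in $\cH_t$; in particular
they vanish at $t=T$. By dominated convergence, $E_0(t)$ and its adjoint
$\varphi\mapsto\int_t^Te^{(r-t)A^*}C^*\varphi(r)\,dr$ are strongly continuous in
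$t$. By continuity of translations in $L^1$, $E_1$ is norm continuous in $(t,p)$.
Hence $G$ and $G^*$ are strongly continuous.

By \eqref{e:mild} and Fubini's theorem, the output is
\[
\one_{(s,T)}Cw=E_0(s)w_0+\int_s^TE_0(\sigma)f(\sigma)\,d\sigma=\cE_sX_0+\cG_su,
\]
where
\[
\cE_sX_0=E_0(s)w_0+\int_0^sE_1(s,p)\eta(p)\,dp,\qquad
\cG_su=\int_s^TG(p)u(p)\,dp .
\]
Thus $J_s(u,X_0)=\|\cE_sX_0+\cG_su\|^2+\|u\|^2$ and
$(\cG_s^*\varphi)(t)=G(t)^*\varphi$. Set
\begin{equation} \label{e:R}
R(s)=(I+\cG_s\cG_s^*)^{-1}=\Big(I+\int_s^TG(r)G(r)^*\,dr\Big)^{-1}\in\cL(\cH),
\end{equation}
the integral being taken in the strong sense. This operator is self-adjoint, and
$0\le R(s)\le I$.

\subsection{The optimal pair and the optimal cost}
\begin{proof}[Proof of S1 and S3]
Put $\hat\varphi=R(s)\cE_sX_0$ and $\hat u=-\cG_s^*\hat\varphi$, that is,
\begin{equation} \label{e:open-loop}
\hat u(t,s,X_0)=-G(t)^*R(s)\cE_sX_0,\qquad s\le t\le T.
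\end{equation}
This control is continuous, and its output is
$\cE_sX_0-\cG_s\cG_s^*\hat\varphi=\hat\varphi$. For $\delta\in L^2(s,T;U)$ we have
$(\hat\varphi,\cG_s\delta)+(\hat u,\delta)=0$, so that
\[
J_s(\hat u+\delta,X_0)=J_s(\hat u,X_0)+\|\cG_s\delta\|^2+\|\delta\|^2 .
\]
This proves S1. The optimal cost is
\[
J_s(\hat u,X_0)=\big(\hat\varphi,(I+\cG_s\cG_s^*)\hat\varphi\big)
=\big(R(s)\cE_sX_0,\cE_sX_0\big).
\]
Expanding $\cE_sX_0$ gives the formula in S3, with $P(s)=\cE_s^*R(s)\cE_s$ and
\begin{equation} \label{e:P}
\begin{gathered}
P_0(t)=E_0(t)^*R(t)E_0(t),\qquad P_1(t,p)=E_0(t)^*R(t)E_1(t,p),\\
P_2(t,p,q)=E_1(t,q)^*R(t)E_1(t,p).
\end{gathered}
\end{equation}
The remaining claims of S3 follow from $R(s)=R(s)^*\ge0$.
\end{proof}

\subsection{Transition property and feedback formula}
\begin{proof}[Proof of S2 and S4]
By \eqref{e:mild} and \eqref{e:open-loop}, $\Phi(t,s)$ is linear and bounded, and
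$\Phi(s,s)=I$. The transition property is Bellman's principle. Let $s\le\tau<T$
and $X_1=\Phi(\tau,s)X_0$. Starting from $X_0$ at time $s$, apply $\hat u$ until
time $\tau$ and an arbitrary control $u$ afterwards. By \eqref{e:mild} and the
semigroup law, the trajectory on $[\tau,T]$ is the one issued from $X_1$ at time
$\tau$ under $u$. The cost is therefore $J_\tau(u,X_1)$ plus a term independent
of $u$, and it is least when $u=\hat u|_{[\tau,T]}$. By the uniqueness and
continuity in S1,
\[
\hat u(t,s,X_0)=\hat u(t,\tau,X_1),\qquad \hat w(t,s,X_0)=\hat w(t,\tau,X_1)
\qquad(\tau\le t\le T).
\]
This proves S2. Taking $\tau=t$ and using \eqref{e:open-loop}, we get
\[
\hat u(t,s,X_0)=-G(t)^*R(t)\,\cE_t\Phi(t,s)X_0 ;
\]
at $t=T$ both sides vanish. This is S4, because $G(t)^*=B^*E_0(t)^*+E_1(t,t)^*$
and \eqref{e:P} give
\begin{equation} \label{e:K}
G(t)^*R(t)E_0(t)=K_0(t),\qquad G(t)^*R(t)E_1(t,p)=K_1(t,p). \qedhere
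\end{equation}
\end{proof}

\begin{remark}
The operators \eqref{e:P} are those of \cite{ab-inputs}. Indeed
$(I+\cG_s^*\cG_s)^{-1}\cG_s^*=\cG_s^*R(s)$, so the kernels of the optimal pair in
\cite[(2.8), (2.10)]{ab-inputs} satisfy $\psi_i=-\cG_s^*R(s)E_{i-1}$ and
$CZ_i=R(s)E_{i-1}$ for $i=1,2$. Hence \eqref{e:P} is \cite[(2.15)]{ab-inputs}, and
inserting $R=R^2+R\cG_s\cG_s^*R$ turns it into \cite[(2.13)]{ab-inputs}.
\end{remark}

\section{Proof of statement S5: existence for the Riccati system}
\label{s:existence}

We first write the three equations as one. Let $V=H\times U$ and
$D=\cD(A)\times U$, and set
\[
\bA_p(t)(x,u)=(Ax+k(t-p)Bu,\,0),\qquad \bB u=(Bu,u),\qquad \bC(x,u)=Cx .
\]
With any triplet $P=(P_0,P_1,P_2)$ we associate
\[
\bP(t,p,q)=\begin{pmatrix}P_0(t)&P_1(t,p)\\ P_1(t,q)^*&P_2(t,p,q)\end{pmatrix}
\in\cL(V),\qquad K_P(t,p)=\bB^*\bP(t,p,t),
\]
so that $K_P(t,p)(x,u)=K_0(t)x+K_1(t,p)u$. If $P_0$ is self-adjoint,
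\eqref{e:DRE} is equivalent to
\begin{equation} \label{e:one}
\begin{split}
\partial_t(\bP z,\tilde z)+(\bP\bA_p(t)z,\tilde z)+(\bP z,\bA_q(t)\tilde z)
&+(\bC z,\bC\tilde z)\\
&=\big(K_P(t,p)z,K_P(t,q)\tilde z\big)
\end{split}
\end{equation}
for $z,\tilde z\in D$, where $\bP=\bP(t,p,q)$. Indeed, the four choices
$z\in\{(x,0),(0,u)\}$, $\tilde z\in\{(y,0),(0,v)\}$ give the three equations and
the complex conjugate of the second.

\begin{proof}[Proof of S5]
Put $E(t,p)(x,u)=E_0(t)x+E_1(t,p)u$. Then \eqref{e:P} and \eqref{e:K} read
\begin{equation} \label{e:product}
\bP(t,p,q)=E(t,q)^*R(t)E(t,p),\qquad K_P(t,p)=G(t)^*R(t)E(t,p).
\end{equation}
By \eqref{e:R}, $R(t)-R(\tau)=R(t)\big(\int_\tau^tG(r)G(r)^*dr\big)R(\tau)$. Hence
$R$ is Lipschitz in norm and strongly differentiable, with
\[
R'(t)=R(t)G(t)G(t)^*R(t).
\]
In particular $\bP$ is weakly continuous in $(t,p,q)$; it vanishes at $t=T$.

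The function $E(t,p)z$ has a jump at time $t$, which we remove by extending it
backwards by a constant. For $z=(x,u)\in D$ define $a\colon[p,T]\to\cH$ by
\[
a(t):=E(t,p)z+\one_{(0,t)}Cx
=\one_{(0,T)}Cx+\int_t^TE_0(\sigma)\big[Ax+k(\sigma-p)Bu\big]\,d\sigma ,
\]
where the second equality is the identity
$e^{(r-t)A}x=x+\int_t^re^{(r-\sigma)A}Ax\,d\sigma$. So $a$ is absolutely
continuous, and
\[
a'(t)=-E(t,p)\bA_p(t)z\in\cH_t
\]
whenever $t-p$ is a Lebesgue point of $k$, and at every $t$ if $u=0$. Define
$\tilde a$ in the same way from $\tilde z\in D$ and $q$.

For $r\ge t$ the operator $G(r)^*$ vanishes on $\cH_t^\perp$. Hence $R(t)$ is the
identity on $\cH_t^\perp$ and, being self-adjoint, preserves $\cH_t$. Since
$\one_{(0,t)}Cx\in\cH_t^\perp$, it follows that
\[
(\bP(t,p,q)z,\tilde z)+t\,(\bC z,\bC\tilde z)=\big(R(t)a(t),\tilde a(t)\big).
\]
The right-hand side is absolutely continuous. Wherever $a'$ and $\tilde a'$ are
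given by the formula above, its derivative is
\[
(Ra',\tilde a)+(Ra,\tilde a')+(G^*Ra,G^*R\tilde a).
\]
The components of $a,\tilde a$ in $\cH_t^\perp$ contribute nothing to these three
terms. By \eqref{e:product}, their sum is therefore
\[
-(\bP\bA_p(t)z,\tilde z)-(\bP z,\bA_q(t)\tilde z)
+\big(K_P(t,p)z,K_P(t,q)\tilde z\big),
\]
and \eqref{e:one} follows.
\end{proof}

\section{Proof of statement S6: uniqueness for the Riccati system}
\label{s:uniqueness}

We integrate \eqref{e:one} along the evolution generated by $\bA_p$, namely
\[
S_p(r,t)(x,u)=\Big(e^{(r-t)A}x+\int_t^re^{(r-\sigma)A}k(\sigma-p)Bu\,d\sigma,\;u\Big),
\qquad p\le t\le r\le T .
\]
These operators are uniformly bounded on $V$, and $\bC S_p(\cdot,t)z=E(t,p)z$ on
$(t,T)$.

\begin{lemma}[Mild form] \label{l:mild}
Let $Q$ be a solution with $Q_0$ self-adjoint, and set
$[\Gamma_Q(t,p)z](r)=K_Q(r,p)S_p(r,t)z$. Then, for $p,q\le t$ and
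$z,\tilde z\in V$, we have $\Gamma_Q(t,p)z\in L^2(t,T;U)$ and
\begin{equation} \label{e:mildQ}
(\bQ(t,p,q)z,\tilde z)=\big(E(t,p)z,E(t,q)\tilde z\big)
-\big(\Gamma_Q(t,p)z,\Gamma_Q(t,q)\tilde z\big).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $p,q$ the function $\bQ(\cdot,p,q)$ is weakly continuous, hence bounded.
Let $\zeta,\tilde\zeta\colon[t,T]\to D$ be polygonal paths (continuous and
piecewise affine), with residuals $\rho=\zeta'-\bA_p\zeta$ and
$\tilde\rho=\tilde\zeta'-\bA_q\tilde\zeta$. These paths lie in a
finite-dimensional subspace of $D$, so \eqref{e:one} and the scalar product rule
give
\begin{equation} \label{e:polygon}
\begin{split}
\big(\bQ(t,p,q)\zeta(t),\tilde\zeta(t)\big)
=\int_t^T\Big[(\bC\zeta,\bC\tilde\zeta)
&-\big(K_Q(r,p)\zeta,K_Q(r,q)\tilde\zeta\big)\\
&-(\bQ\rho,\tilde\zeta)-(\bQ\zeta,\tilde\rho)\Big]\,dr .
\end{split}
\end{equation}
The case $q=p$, $\tilde\zeta=\zeta$ yields
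\begin{equation} \label{e:L2}
\|K_Q(\cdot,p)\zeta\|_{L^2}^2\le
c_p\|\zeta\|_\infty\big(\|\zeta\|_\infty+\|\rho\|_{L^1}\big).
\end{equation}

For each $z=(x,u)\in V$ there are polygonal paths $\zeta_n$ which converge
uniformly to $S_p(\cdot,t)z$ and whose residuals tend to $0$ in $L^1$. To
construct them, replace $x$ and $Bu$ in the first component of $S_p(\cdot,t)z$ by
nearby elements of $\cD(A)$, and $k$ by a continuous function close to it in
$L^1$. The resulting function $\xi$ lies in
$C^1([t,T];H)\cap C([t,T];\cD(A))$, and $(\xi,u)$ is uniformly close to
$S_p(\cdot,t)z$ and has a residual small in $L^1$. Piecewise affine interpolation
of $\xi$ then approximates $\xi$, $A\xi$ and $\xi'$ uniformly.

By \eqref{e:L2} applied to $\zeta_n-\zeta_m$, the sequence $K_Q(\cdot,p)\zeta_n$
converges in $L^2$, necessarily to its pointwise limit $\Gamma_Q(t,p)z$.
Approximate $S_q(\cdot,t)\tilde z$ likewise and pass to the limit in
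\eqref{e:polygon}.
\end{proof}

\begin{proof}[Proof of S6]
By S3 and S5, $P$ is a non-negative solution. Let $Q$ be another.

\smallskip
\noindent{\bf 1.} \emph{There is a null set $N$ such that $Q_2(t,p,p)\ge0$ for all
$p\notin N$ and $t\in[p,T]$.}
Fix $t$ and $z=(0,u)$, and put $\gamma(p)=\big(E(t,p)z,\Gamma_Q(t,p)z\big)$. This
is a measurable function of $p\in[0,t]$ with values in a separable Hilbert space.
By \eqref{e:mildQ},
\[
(Q_2(t,p,q)u,u)=b(\gamma(p),\gamma(q)),
\]
where $b$ is a bounded Hermitian form. The open set $\{g\colon b(g,g)<0\}$ is a
countable union of balls $O$ such that $\re b<0$ on $O\times O$. Each
$F=\gamma^{-1}(O)$ is a null set, since otherwise $\eta=\one_Fu$ would contradict
the non-negativity of $Q_2$. Hence $(Q_2(t,p,p)u,u)\ge0$ for a.e.\ $p\le t$. Now
let $t$ range over the rationals and $u$ over a countable dense set, and use
continuity in $u$ and in $t$.

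\smallskip
\noindent{\bf 2.} \emph{An a priori bound.}
Fix any $p_0,q_0\in[0,T]$ and let $\Sigma=([0,T]\setminus N)\cup\{p_0,q_0\}$. By
\eqref{e:mildQ},
\[
\|\Gamma_Q(t,p)z\|^2=\|E(t,p)z\|^2-(\bQ(t,p,p)z,z).
\]
If $p\notin N$, then $(\bQ(t,p,p)z,z)\ge0$ for $z=(x,0)$ and for $z=(0,u)$, whence
$\|\Gamma_Q(t,p)\|\le2\|E(t,p)\|$. If $p\in\{p_0,q_0\}$, then $\Gamma_Q(\cdot,p)$
is bounded because $\bQ(\cdot,p,p)$ is. By \eqref{e:mildQ} again, $\bQ(t,p,q)$ is
bounded uniformly in $t$ and in $p,q\in\Sigma\cap[0,t]$. So is $\bP(t,p,q)$, by
\eqref{e:product}.

\smallskip
\noindent{\bf 3.} \emph{Conclusion.}
The function
\[
d(t)=\sup\big\{\|\bQ(r,p,q)-\bP(r,p,q)\|\colon t\le r\le T,\
p,q\in\Sigma\cap[0,r]\big\}
\]
is finite and non-increasing. Subtracting the identities \eqref{e:mildQ} for $Q$
and $P$, we find that $\big((\bQ-\bP)(t,p,q)z,\tilde z\big)$ equals
\[
\int_t^T\Big(\big[K_P(r,q)^*K_P(r,p)-K_Q(r,q)^*K_Q(r,p)\big]S_p(r,t)z,\,
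S_q(r,t)\tilde z\Big)\,dr .
\]
Let $p,q\in\Sigma$, and recall that $K_Q(r,p)=\bB^*\bQ(r,p,r)$. For $r\in\Sigma$,
hence for a.e.\ $r$, step 2 shows that the operator in brackets has norm at most
$c\,d(r)$, with $c$ independent of $r,p,q$. Therefore
$d(t)\le c'\int_t^Td(r)\,dr$, and $d\equiv0$ by Gronwall's lemma. In particular
$\bQ(\cdot,p_0,q_0)=\bP(\cdot,p_0,q_0)$, and $p_0,q_0$ were arbitrary.
\end{proof}

\begin{remark} \label{r:classical}
Statement S6 remains true if absolute continuity in Definition~\ref{d:solution}
is replaced by the requirement that \eqref{e:DRE} hold at every $t<T$, in the
sense that any such non-negative triplet equals $P$. Recall that a continuous
real function on a compact interval is absolutely continuous if it is
differentiable at every interior point and its derivative has an integrable lower
bound. Applied to \eqref{e:one} with $q=p$ and $\tilde z=z$, this gives
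$K_Q(\cdot,p)z\in L^2$. All the derivatives in \eqref{e:one} are then integrable,
and the same fact shows that the triplet is a solution in our sense.
\end{remark}

\appendix

\section*{Appendix. Two examples concerning statements S3 and S6}

\noindent{\bf 1.} \emph{The adjoint in S3 cannot be omitted.}
Take $H=U=\mathbb C$, $A=i$, $B=1$, $C=\varepsilon>0$, $T=3$ and
$k=\one_{(1,2)}$. Then $R=I+O(\varepsilon^2)$, and \eqref{e:P} gives
\[
P_2(1,0,1)=\varepsilon^2\int_1^2\!\!\int_2^3(3-\tau)e^{i(\tau-\sigma)}\,d\tau\,d\sigma
+O(\varepsilon^4).
\]
Since $0<\tau-\sigma<\pi$, the imaginary part is positive for small
$\varepsilon$. Hence $P_2(1,1,0)=\overline{P_2(1,0,1)}\ne P_2(1,0,1)$.

\smallskip
\noindent{\bf 2.} \emph{The sign condition in S6 cannot be omitted.}
Let $C=0$, so that $P=0$, and let $U\neq\{0\}$. Put $Q_0=0$, $Q_1=0$ and
\[
Q_2(t,p,q)=-\frac{T-t}{(T-p)(T-q)}\,I\quad(t<T),\qquad Q_2(T,p,q)=0 .
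\]
For $t<T$ the gains are $K_0(t)=0$ and $K_1(t,p)=-(T-p)^{-1}I$, so $Q$ is a second
solution. The operator with kernel $Q_2(t,\cdot,\cdot)$ is self-adjoint on
$L^2(0,t;U)$, with norm $t/T\le1$ for $t<T$. Thus a uniform bound in $\cL(Y_t)$,
which is what the estimate in \cite[Section~4]{ab-inputs} uses, neither controls
the traces in \eqref{e:gains} nor suffices for uniqueness. This is the reason for
steps 1 and 2 in the proof of S6.

\end{document}
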